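# A competitive algorithm in searching for many edges in a hypergraph of bounded overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the search for all $d\ge 1$ defective edges, with $d$ unknown and no defective edge containing another, in a hypergraph with $m$ edges and rank $r$. We ask how many tests are needed when any two edges share at most $\lambda$ vertices. For linear hypergraphs ($\lambda=1$) of any rank, $d\log_2(m/d)+45d+3$ tests suffice. For $1\le\lambda<r$ we give an algorithm using at most
$$d\log_2\frac md+C_\lambda\min\left\{m,\ d\,m^{\frac{\lambda-1}{\lambda+1}},\ d^{\frac{r\lambda}{r+\lambda-1}}\right\}$$
tests, where $C_\lambda$ depends only on $\lambda$. For fixed $r$ and $m\ge2d\ge4$, this is optimal in the worst case within a factor $O(\log d)$, even if $d$ is known. On a large range of the parameters it is optimal within a constant factor.

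*Keywords:* Competitive algorithm; Linear hypergraph; Bounded intersections; Edge test; Group testing

## 1. Introduction

A hypergraph is a family $E$ of $m$ distinct nonempty subsets, called *edges*, of a finite vertex set $V$. It has *rank* $r$ if every edge has at most $r$ vertices, and *overlap* $\lambda$ if any two edges have at most $\lambda$ vertices in common. A hypergraph of rank $r$ always has overlap $r-1$, so we assume $1\le\lambda<r$. Hypergraphs of overlap 1 are called *linear*. They include all graphs, but their edges may have arbitrarily large and unequal sizes.

The hypergraph $E$ is known, and we must identify an unknown set $D\subseteq E$ of $d\ge1$ *defective* edges. A test on $S\subseteq V$ is *positive* if $S$ contains a defective edge, and *negative* otherwise. As in [7], no defective edge contains another, and an algorithm is called *competitive* if it works without knowing $d$. We write $M(E,d)$ for the optimal worst-case number of tests when $d$ is known. Our algorithms are deterministic and adaptive, and we count only tests, not computing time.

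We recall the main earlier results. For $d=1$, Damaschke [8] treated graphs, and Triesch [18] proved $M(E,1)\le\lceil\log_2m\rceil+r-1$. Johann [14] proved for graphs that
$$M(E,d)\le d\left(\left\lceil\log_2\frac md\right\rceil+7\right),$$
and Hwang [13] gave a competitive algorithm for graphs with $d(\lceil\log_2m\rceil+4)$ tests. Chen and Hwang [7] obtained a competitive algorithm for every hypergraph of fixed rank $r$, with
$$d\lceil\log_2m\rceil+(r-1)^{\lfloor r/2\rfloor}d^r+o(d^r)$$
tests. The thesis of Korneffel [15] has a competitive bound of Johann's form for graphs, and that of Emonts [10] lowers the additive term for rank $r$ to $O_r(d^{r/2})$. We cite these two theses from memory and use nothing from them. We claim neither the graph case nor the exponent $r/2$ as new.

In learning theory, all sets of at most $r$ vertices are usually candidates. For $d\ge r$, Angluin and Chen [4] proved the lower bound $\Omega((2d/r)^{r/2})$ in that setting, and Abasi, Bshouty and Mazzawi [1] gave a deterministic algorithm with $O_r(d\log|V|+d^{r/2+3/2})$ tests. Better bounds are known when the defective edges have nearly equal sizes [3], or form a matching or a nearly uniform hypergraph of low degree [5]. The pairwise differences of edges appear in [9], but in another model, where a test is positive if it meets a single hidden edge.

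Thus the exponent $r/2$ cannot be lowered in terms of the rank alone. In the model of Chen and Hwang, however, the candidates are prescribed, and we can ask whether the difficulty comes from their being large or from their overlapping. In this paper we determine the exponent as a function of both. Put
$$\alpha=\frac{r\lambda}{r+\lambda-1},\qquad \beta=\frac{(r-1)(\lambda+1)}{r+\lambda-1},\qquad \gamma=\frac{\lambda-1}{\lambda+1},\qquad \Phi=\min\{m,\ dm^{\gamma},\ d^{\alpha}\}.$$

We first give a competitive algorithm for linear hypergraphs of any rank which requires at most
$$d\log_2\frac md+45d+3$$
tests (Theorem 1). So Johann's theorem holds, with a larger absolute constant, whenever two edges meet in at most one vertex. We then extend the algorithm to overlap $\lambda$, with at most
$$d\log_2\frac md+C_\lambda\Phi$$
tests (Theorem 2). The exponent $\alpha$ equals $r/2$ for $\lambda=r-1$, is smaller for every other $\lambda$, and never exceeds $\lambda$. For example, overlap 2 gives the additive term $O(d^{8/5})$ at rank 4, and $O(d^2)$ uniformly over all ranks.

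Finally, for fixed $r$ and $m\ge 2d\ge4$, we construct hypergraphs which need both $d\log_2(m/d)$ and $\Omega(\Phi/\log d)$ tests (Theorem 3). The factor $\log d$ disappears if $\lambda\in\{1,r-1\}$, or if $m\le d^{\beta-\varepsilon}$ for a fixed $\varepsilon>0$.

In the biological application behind this problem [7,17], vertices are molecules and edges are the complexes suspected of causing some effect. Our results say that large complexes can be screened efficiently, provided that any two suspects share few molecules.

## 2. The general approach

Like the algorithms in [7,14], ours repeatedly finds a positive set containing no identified edge and extracts one defective edge from it. To make the constants independent of the rank, we have to answer three questions.

(i) How can a defective edge be extracted without paying for each of its vertices?

(ii) How can large identified edges be kept out of later tests?

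(iii) How can the leading term $d\log_2(m/d)$ be reached without knowing $d$?

We take them in turn.

(i) The Triesch–Johann procedure described in [7] finds the vertices of a defective edge one after another. With overlap $\lambda$ it can stop after $\lambda+1$ vertices. We give a version based on the coding of Gilbert and Moore [11].

**Lemma 1.** *Let $E$ have overlap $\lambda$, and let $S$ be known to be positive. Let $F$ be a family of edges contained in $S$ which includes all defective edges contained in $S$. Then a defective edge in $F$ can be found with at most $\log_2|F|+2(\lambda+1)$ tests.*

**Proof.** We keep a set $K$ contained in every edge of $F$, initially empty. If $|F|=1$ we are done. Otherwise write $S\setminus K=\{v_1,\dots,v_n\}$ and $S_i=K\cup\{v_1,\dots,v_i\}$ for $0\le i\le n$. Let $F_i$ consist of the edges of $F$ for which $S_i$ is the first of these sets containing them. Let $j$ be the least index with $S_j$ positive. Every defective edge in $S_j$ belongs to $F_j$.

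Divide $[0,1)$ into consecutive intervals of lengths $|F_i|/|F|$, one for each nonempty $F_i$, and let $x_i$ be their midpoints. To decide whether $x_j<z$, test $S_i$ for the last $i$ with $x_i<z$; if there is no such $i$, the answer is no. Every other midpoint is farther than $|F_j|/(2|F|)$ from $x_j$. Hence repeated halving of $[0,1)$ determines $j$ within $\log_2(|F|/|F_j|)+2$ tests.

Replace $S,F$ by $S_j,F_j$. If $j=0$, the new family is $\{K\}$ and we are done. Otherwise add $v_j$ to $K$ and repeat. At most one edge contains $\lambda+1$ given vertices, so there are at most $\lambda+1$ repetitions. The logarithms telescope. □

(ii) Let $I$ be the set of defective edges identified so far. When $f$ enters $I$, we fix a subset of $\min\{|f|,\lambda+1\}$ of its vertices, called its *core*. A vertex set is *free* if it contains no core. An edge is *live* if it is free and is not contained in a set which has tested negative. An edge which ceases to be live is *killed*, and it never becomes live again.

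An unidentified defective edge cannot contain the core of $f\in I$, since it would then contain $f$ or share $\lambda+1$ vertices with $f$. Hence every unidentified defective edge is live. It follows that all defective edges in a free set are live, and that $I=D$ once no live edge remains.

Let $w(v)$ be the number of cores containing $v$, and put $w(X)=\sum_{v\in X}w(v)$. Let $W$ be the union of the cores. The weights never decrease, and each new member of $I$ increases $w(V)$ by at most $\lambda+1$. We write $E_K$ for the family of edges containing $K$, and $K+v$ for $K\cup\{v\}$.

(iii) All tests are made through the following procedure, which limits the number of live edges in a test.

**Procedure PROBE($S$)**

*Input:* a free set $S$ containing a live edge.

*Step 1:* Set $b=\lceil m/(|I|+1)\rceil$ and $S'=S$. While $S'$ contains more than $b$ live edges, delete from $S'$ a vertex lying in the fewest of them.

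*Step 2:* Test $S'$. If it is positive, apply Lemma 1 to the live edges in $S'$, add the edge found to $I$, and stop.

*Step 3:* If $S$ still contains a live edge, return to Step 1. Otherwise stop.

A probe is a *hit* if it stops in Step 2, and a *miss* if it stops in Step 3. There are at most $d$ hits. A miss leaves $I$ unchanged and kills every live edge in $S$, so there are at most $m$ misses.

**Lemma 2.** *In a hypergraph of overlap $\lambda$, a sequence of probes with $N$ misses uses at most*
$$d\log_2\frac md+(3\lambda+7)d+\lambda+1+N$$
*tests.*

**Proof.** The $j$th positive test in Step 2 contains at most $\lceil m/j\rceil\le2m/j$ live edges. Together with the ensuing application of Lemma 1, it costs at most $\log_2(m/j)+2\lambda+4$ tests. Since $\log_2d!\ge d\log_2d-2d$, these costs total at most $d\log_2(m/d)+(2\lambda+6)d$.

A negative test in Step 2 with $S'=S$ ends a miss, so there are at most $N$ of them.

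Now consider a deletion in Step 1, made when $S'$ contains $k\ge b+1$ live edges. Take $X\subseteq S'$ of size $\min\{|S'|,\lambda+1\}$. At most one of the $k$ edges contains $X$, so some vertex of $X$ is avoided by at least $(k-1)/(\lambda+1)\ge b/(\lambda+1)$ of them. Hence a negative test with $S'\ne S$ kills at least $m/((\lambda+1)(d+1))$ edges. There are at most $(\lambda+1)(d+1)$ such tests. Adding the three counts proves the lemma. □

It remains to kill all edges with few misses.

## 3. An algorithm for linear hypergraphs

Our basic operation packs live edges greedily into a free set.

**Procedure SWEEP($F$)**

*Input:* an ordered family $F$ of edges.

*Step 1:* If $F$ has no live edge, stop. Otherwise set $S=\emptyset$ and go through the live edges $e$ of $F$ in order, replacing $S$ by $S\cup e$ whenever $S\cup e$ is free.

*Step 2:* Probe $S$. After a hit, return to Step 1. After a miss, stop.

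A sweep makes at most one miss. The next lemma bounds the number of sweeps that an edge can survive.

**Lemma 3.** *Let $F\subseteq E_K$ have a fixed order, and let $e\in F$. Suppose that each vertex outside $e$ lies in at most $\Delta$ edges of $F$ preceding $e$. If $e$ is live at a moment when $F$ has been swept $s$ times, not necessarily consecutively, then $s\le\Delta\,w(e\setminus K)$ at that moment.*

**Proof.** At most $w(e\setminus K)$ cores meet $e\setminus K$. For each such core $c$, fix $u_c\in c\setminus e$. This is possible because $e$ is free.

Each of the $s$ sweeps ended with a miss on a set from which $e$ had been rejected. Let $S_0$ be the union of the edges accepted into that set before $e$ was considered. Then $S_0\cup e$ contains a core $c$. Since $e$ is free, at least one edge had been accepted, so $K\subseteq S_0$. Since $S_0$ was free, $c$ meets $e\setminus K$. Moreover $u_c\in S_0$.

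Thus each sweep killed an edge which precedes $e$ and contains some $u_c$. There are at most $\Delta\,w(e\setminus K)$ such edges, and each is killed only once. □

We shall sweep the edges in order of decreasing weight, much as Chang and Lawler [6] color a linear hypergraph in order of decreasing edge size. Two new difficulties arise. The weight of an edge may be concentrated on one vertex, and the weights change as defective edges are found. Step 1 below removes the first difficulty. For the second, we show that an edge survives Step 2 only if most of its weight is new.

For later use we allow a set $K$ of $\lambda-1$ imposed vertices. For a linear hypergraph, $K=\emptyset$.

**Algorithm LINEAR($K$)**

*Input:* a set $K$ of $\lambda-1$ vertices.

*Step 1:* While there is a vertex $v\notin K$ such that $E_{K+v}$ has been swept fewer than $w(v)$ times during this call, sweep $E_{K+v}$. Use an arbitrary fixed order on each of these families.

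*Step 2:* Let $F$ be the family of live edges in $E_K$. If $F$ is empty, stop. Otherwise order $F$ by nonincreasing $w(e\setminus K)$, and set
$$L=\max_{u\notin K}\ \sum_{e\in F:\,u\in e}w(e\setminus(K+u)),$$
with $L=0$ if $K=V$. Keeping $F$, its order and $L$ fixed, sweep $F$ a total of $8L+1$ times. Return to Step 1.

**Lemma 4.** *Let $E$ have overlap $\lambda$. Whatever probes have preceded it, LINEAR($K$) kills all live edges of $E_K$ with at most $(17\lambda+18)d+1$ misses.*

**Proof.** The family $E_{K+v}$ is swept at most $w(v)$ times in Step 1, where $w(v)$ is the final weight. So all executions of Step 1 together make at most $(\lambda+1)d$ misses.

For each $u\notin K$, the sets $e\setminus(K+u)$ with $e\in E_{K+u}$ are pairwise disjoint. Thus Lemma 3 applies to $E_{K+u}$ with $\Delta=1$. At the end of Step 1, every live $e\in E_K$ and every $u\in e\setminus K$ therefore satisfy $w(u)\le w(e\setminus(K+u))$. Equivalently,
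$$w(e\setminus(K+u))\ge\tfrac12\,w(e\setminus K).\tag{1}$$

Call an execution of Step 2 with $F\neq\emptyset$ a *round*. Let $F_i,L_i,w_i,d_i$ be the values of $F,L,w,|I|$ at the start of round $i$. By the disjointness just noted,
$$L_1\le w_1(V)\le(\lambda+1)d_1.$$

Suppose there is a round $i+1$. We claim that every $e\in F_{i+1}$ satisfies
$$w_{i+1}(e\setminus K)>4\,w_i(e\setminus K).\tag{2}$$
Put $a=w_i(e\setminus K)$. If $a=0$, then (2) follows from Lemma 3 with $\Delta=m$, since $e$ survived a sweep of $F_i$. Let $a>0$ and $u\notin e$. By (1), each edge of $F_i$ which precedes $e$ and contains $u$ contributes at least $a/2$ to the sum at $u$ in the definition of $L_i$. So there are at most $2L_i/a$ such edges. Lemma 3 gives
$$8L_i+1\le\frac{2L_i}{a}\,w_{i+1}(e\setminus K),$$
which proves (2).

By (2), $d_{i+1}>d_i$, so there are at most $d+1$ rounds. Moreover, for $e\in F_{i+1}$, $u\in e\setminus K$ and $X=e\setminus(K+u)$, inequalities (1) and (2) give $w_{i+1}(X)\ge2w_i(X)$. Hence
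$$w_{i+1}(X)\le2\bigl(w_{i+1}(X)-w_i(X)\bigr).$$
For fixed $u$ these sets $X$ are disjoint. Summing over them yields
$$L_{i+1}\le2\bigl(w_{i+1}(V)-w_i(V)\bigr)\le2(\lambda+1)(d_{i+1}-d_i).$$
Therefore $\sum_iL_i\le2(\lambda+1)d$, and the rounds make at most $16(\lambda+1)d+d+1$ misses. Adding those of Step 1 completes the proof. □

**Theorem 1.** *Let $E$ be a linear hypergraph of any rank with $m$ edges. Suppose that $d\ge1$ edges are defective, none containing another. Without knowing $d$, LINEAR($\emptyset$) identifies all of them with at most $d\log_2(m/d)+45d+3$ tests.*

**Proof.** By Lemma 4, the algorithm leaves no live edge and makes at most $35d+1$ misses. Apply Lemma 2 with $\lambda=1$. □

## 4. An algorithm for hypergraphs of bounded overlap

We first reduce overlap $\lambda$ to the linear case by imposing vertices which lie in many live edges.

**Algorithm CLEAR($K$)**

*Input:* a set $K$ with $\ell=\lambda-|K|\ge1$.

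*Step 1:* If $\ell=1$, call LINEAR($K$) and stop.

*Step 2:* Let $n$ be the number of live edges in $E_K$. If $n=0$, stop.

*Step 3:* If some $v\notin K$ lies in at least $n^{\ell/(\ell+1)}$ of these edges, call CLEAR($K+v$). Otherwise probe a free set containing as many of them as possible. Return to Step 2.

**Lemma 5.** *Let $E$ have overlap $\lambda$, and put $a_\ell=18\lambda^2\ell(\ell+1)$. If $E_K$ has $k\ge1$ live edges, then CLEAR($K$) kills them with at most $a_\ell\,d\,k^{(\ell-1)/(\ell+1)}$ misses.*

**Proof.** We use induction on $\ell$. The case $\ell=1$ follows from Lemma 4. Let $\ell\ge2$. We show that an execution of Step 3 makes at most
$$a_{\ell-1}\,d\,n^{-2/(\ell+1)}\tag{3}$$
misses for each edge of $E_K$ that it kills.

Suppose it calls CLEAR($K+v$) on $k'\ge n^{\ell/(\ell+1)}$ live edges. By induction these are killed with at most $a_{\ell-1}d\,(k')^{-2/\ell}$ misses per edge. This is at most (3).

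Otherwise define a graph whose nodes are the $n$ live edges of $E_K$. Join distinct $e,e'$ if some core contains distinct vertices $u\in e\setminus K$ and $u'\in e'\setminus K$. The number $h$ of adjacent pairs is at most $d\binom{\lambda+1}2n^{2\ell/(\ell+1)}$. By Turán's theorem (see [2]), there is an independent set of size at least
$$\frac{n^2}{n+2h}\ge\frac{n^{2/(\ell+1)}}{(\lambda^2+\lambda+1)d}.$$

The union of its members is free. Indeed, suppose that it contains a core $c$. As $K$ is free, there is $u\in c\setminus K$, lying in some member $e$. As $e$ is free, there is $u'\in c\setminus e$, lying in another member $e'$. Then $e$ and $e'$ are adjacent, a contradiction.

So a miss in Step 3 kills at least the displayed number of edges. Since $\lambda^2+\lambda+1\le a_{\ell-1}$, the bound (3) holds again.

Number the $k$ edges $k,k-1,\dots,1$ in the order in which they are killed. Edge $i$ is killed in an execution with $n\ge i$. The total number of misses is therefore at most
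$$a_{\ell-1}d\sum_{i=1}^ki^{-2/(\ell+1)}\le\frac{\ell+1}{\ell-1}\,a_{\ell-1}\,d\,k^{(\ell-1)/(\ell+1)}=a_\ell\,d\,k^{(\ell-1)/(\ell+1)}.\qquad\square$$

Thus CLEAR($\emptyset$) gives the term $dm^\gamma$. When $m$ is large, we first reduce the number of live edges to $O_\lambda(d^\beta)$. This uses the next lemma. Its proof is based on the random ordering of Caro and Wei (see [2]); related coverings by random independent sets appear in [3,16].

**Lemma 6.** *Let $1\le p\le\rho$ be integers, and let $\sigma\ge(2\lambda+2)|I|$. Let $\mathcal T$ be a family of $k\ge1$ free subsets of $W$, each of size between $p$ and $\rho$, no two of which share $p$ vertices. Then some free set contains $V\setminus W$ and at least $k(k/\sigma^p)^{\rho/p}$ members of $\mathcal T$.*

**Proof.** Give the vertices independent uniform labels in $[0,1]$. Obtain $S$ from $V$ by deleting the vertex with the largest label in each core. Then $S$ is free and contains $V\setminus W$.

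Fix $T\in\mathcal T$, and choose $u_c\in c\setminus T$ for each core $c$. For $v\in T$, let $A_v$ be the event that $v$ has a smaller label than $u_c$ for every core $c$ containing $v$. This event implies $v\in S$, and its probability is at least $1/(1+w(v))$.

Harris's inequality [12] states that, for increasing events in independent random variables, the probability of their intersection is at least the product of their probabilities. All the $A_v$ become increasing when we reverse the signs of the labels on $T$. Hence
$$\Pr(T\subseteq S)\ge\frac1{\pi(T)},\qquad\text{where }\pi(X)=\prod_{v\in X}(1+w(v)).$$

Let $T^*$ consist of $p$ vertices of largest weight in $T$. Then $\pi(T)\le\pi(T^*)^{\rho/p}$. The sets $T^*$ are distinct, so
$$\sum_{T\in\mathcal T}\pi(T^*)\le\Bigl(\sum_{v\in W}(1+w(v))\Bigr)^p\le(2w(V))^p\le\sigma^p.$$
By convexity of $x^{-\rho/p}$, the expected number of members contained in $S$ is at least
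$$\sum_{T\in\mathcal T}\pi(T^*)^{-\rho/p}\ge k\,(\sigma^p/k)^{-\rho/p}.\qquad\square$$

Call $e\cap W$ the *trace* of $e$. Many edges may have the same trace, so the algorithm begins by making the traces long enough to distinguish the live edges.

**Algorithm OVERLAP($r,\lambda$)**

*The covering stage:* For $p=0,1,\dots,\lambda$ in turn, perform the following *pass*.

*Step 1:* Let $\mathcal T$ be the set of traces of live edges which have exactly $p$ vertices in $W$. If $\mathcal T$ is empty, end the pass.

*Step 2:* Probe a free set containing $V\setminus W$ and as many members of $\mathcal T$ as possible. Return to Step 1.

*The thinning stage:* While there are more than $(2\lambda+2)^{\lambda+1}|I|^\beta$ live edges, probe a free set containing as many of them as possible.

*The final stage:* If a live edge remains, call CLEAR($\emptyset$).

**Theorem 2.** *Let $E$ have $m$ edges, rank $r$ and overlap $\lambda$, where $1\le\lambda<r$. Suppose that $d\ge1$ edges are defective, none containing another. Without knowing $d$, OVERLAP($r,\lambda$) identifies all of them with at most*
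$$d\log_2\frac md+C_\lambda\min\left\{m,\ d\,m^{\frac{\lambda-1}{\lambda+1}},\ d^{\frac{r\lambda}{r+\lambda-1}}\right\}$$
*tests, where $C_\lambda$ depends only on $\lambda$.*

**Proof.** The final stage leaves no live edge, so the algorithm identifies $D$. Direct calculation gives
$$\frac{\lambda+1}2\le\alpha\le\beta,\qquad\alpha=1+\beta\gamma,\qquad\frac\alpha r+\frac\beta{\lambda+1}=1.\tag{4}$$
In particular $\Phi\ge d$. There are at most $m$ misses altogether. By Lemma 2 it therefore suffices to show that each stage makes $O_\lambda(\min\{dm^\gamma,d^\alpha\})$ misses.

The set $W$ only grows, so every live edge has at least $p$ vertices in $W$ throughout pass $p$. An edge whose trace changes during this pass then has more than $p$ vertices in $W$. Hence $\mathcal T$ only loses members during a pass. A miss removes every member contained in the probed set. Pass 0 makes at most one miss, and in pass $p\ge1$ Lemma 6 applies with $\rho=p$.

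In the thinning stage, let $\mathcal T$ be the set of traces of all live edges. Each has at least $\lambda+1$ vertices, so distinct live edges have distinct traces. Thus $|\mathcal T|$ is the number of live edges and does not increase. Lemma 6 applies with $p=\lambda+1$ and $\rho=r$.

Consider either a pass with $p\ge1$ or the thinning stage. Let $k_i$ be the value of $|\mathcal T|$ at the start of its $i$th miss. We claim that, if $|I|=j$ at its $s$th miss, then
$$k_s\le\bigl((2\lambda+2)j\bigr)^p\,s^{-p/\rho}.\tag{5}$$
Here $j\ge1$, since $W\ne\emptyset$. Put $\sigma=(2\lambda+2)j$, $\kappa=\rho/p\ge1$ and $z_i=k_i/\sigma^p$. We have $z_1\le1$, because $k_1\le\binom{|W|}p$. For $i<s$, Lemma 6 gives $0<z_{i+1}\le z_i(1-z_i^\kappa)$, and so
$$z_{i+1}^{-\kappa}\ge z_i^{-\kappa}(1+z_i^\kappa)=z_i^{-\kappa}+1.$$
Thus $z_s^{-\kappa}\ge s$, which is (5).

*The covering stage.* Suppose pass $p\ge1$ makes $n\ge1$ misses. Each removes a member of $\mathcal T$, so $k_s\ge n-s+1$. Taking $s=\lceil n/2\rceil$ in (5) gives $n\le2((2\lambda+2)d)^{p/2}$. The stage therefore makes $O_\lambda(\min\{m,d^{\lambda/2}\})$ misses. This is enough, since $d^{\lambda/2}\le d^\alpha$ and
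$$\min\{m,d^{\lambda/2}\}\le m^\gamma\bigl(d^{\lambda/2}\bigr)^{1-\gamma}=m^\gamma d^{\lambda/(\lambda+1)}\le dm^\gamma.$$

*The thinning stage.* Suppose it makes $s\ge1$ misses, and let $|I|=j$ at the last one. By the condition for continuing and (5),
$$(2\lambda+2)^{\lambda+1}j^\beta<k_s\le\bigl((2\lambda+2)j\bigr)^{\lambda+1}s^{-(\lambda+1)/r}.$$
By (4), this gives $s<j^\alpha\le d^\alpha$. Also $j^\beta<k_s\le m$, so $s<j^{1+\beta\gamma}\le dm^\gamma$.

*The final stage.* It starts with at most $\min\{m,(2\lambda+2)^{\lambda+1}d^\beta\}$ live edges. By Lemma 5 and (4), it makes $O_\lambda(\min\{dm^\gamma,d^\alpha\})$ misses. □

## 5. A lower bound

Angluin and Chen [4] hide one large defective edge among the transversals of $r$ cliques of defective pairs. When the overlap is bounded, only a few of these transversals can be edges. We therefore replace each clique by several smaller ones and choose the transversals at random.

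**Theorem 3.** *Let $1\le\lambda<r$, $d\ge2$ and $m\ge2d$. There is a hypergraph $E$ with $m$ edges, rank $r$ and overlap $\lambda$, in which no edge contains another, such that*
$$M(E,d)\ge\max\left\{d\log_2\frac md,\ \frac{\delta\,\Phi}{\log_2d}\right\},$$
*where $\delta>0$ depends only on $r$. The denominator $\log_2d$ can be omitted if $\lambda\in\{1,r-1\}$. It can also be omitted if $m\le d^{\beta-\varepsilon}$ with $\varepsilon>0$, in which case $\delta$ depends on $r$ and $\varepsilon$.*

**Proof.** If no edge contains another, then every $d$-subset of $E$ is a possible defective set. Hence
$$M(E,d)\ge\log_2\binom md\ge d\log_2\frac md\ge d.$$
So $m$ disjoint pairs prove the theorem when $\lambda=1$, where $\Phi=d$. They also prove it when $d$ is bounded in terms of $r$. We now assume that $d$ is sufficiently large in terms of $r$.

Put
$$\mu=\min\{m,d^\beta\},\qquad x=\mu^{1/(\lambda+1)},\qquad y=\min\{x,d/x\}.$$
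By (4), $\Phi=\min\{\mu,d\mu^\gamma\}=x^\lambda y$. Since $d\le\mu\le d^\beta$, both $x$ and $d/x$ are at least $d^{1/r}$. We may thus assume $y\ge2r$. Let $t=\lfloor y/r\rfloor$ and $n=\lceil x/t\rceil$. Then
$$t\ge\frac y{2r},\qquad x\le nt\le2x,\qquad\frac xy\le n\le\frac{4rx}y.\tag{6}$$

Take $r$ disjoint *parts*, each divided into $n$ *groups* of $t$ vertices. Let $Q$ be the set of all pairs lying within a group. Then
$$|Q|<\tfrac12rnt^2\le rxt\le xy\le d.$$
A *block* consists of one vertex from each part. A *selection* consists of one vertex from each group. We seek many blocks, of overlap $\lambda$, such that every selection contains few of them.

Choose $q=\lfloor\mu/2^{r+2}\rfloor$ blocks independently and uniformly. Two of them share at least $\lambda+1$ vertices with probability at most $2^r(nt)^{-(\lambda+1)}\le2^r/\mu$. The expected number of such pairs is at most $q/8$. With probability at least $3/4$, there are at most $q/2$ of them.

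Put $\theta=x^\lambda/y^{r-1}$. If $y=x$, then $\theta=x^{\lambda+1-r}\le1$. If $y=d/x$, then
$$\theta=\bigl(\mu/d^\beta\bigr)^{(r+\lambda-1)/(\lambda+1)}\le\mu/d^\beta\le1.\tag{7}$$
A fixed selection contains a random block with probability $t^{-r}$, and (6) gives $qt^{-r}\le(2r)^rn\theta$. Set
$$k=\left\lceil6(2r)^rn+\frac{2rn\log_2d}{\log_2(2/\theta)}\right\rceil.$$
There are $t^{rn}\le d^{rn}$ selections. The probability that one of them contains at least $k$ of the chosen blocks is at most
$$d^{rn}\binom qk t^{-rk}\le d^{rn}\left(\frac{3qt^{-r}}k\right)^k\le d^{rn}\left(\frac\theta2\right)^k\le d^{-rn}\le\frac14.$$

Fix an outcome with both desired properties, and delete one block from each pair sharing at least $\lambda+1$ vertices. This leaves a family $B$ of at least $q/2$ distinct blocks with overlap $\lambda$. Let $k^*$ be the largest number of members of $B$ in a selection. Then $1\le k^*<k$.

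Let $E=Q\cup B\cup P$, where $P$ consists of $m-|Q|-|B|$ disjoint pairs on new vertices. This hypergraph has rank $r$ and overlap $\lambda$, and no edge contains another. Since $|B|\le m/2$ and $|Q|<d\le m/2$, we can fix $P_0\subseteq P$ with $|Q\cup P_0|=d-1$. We reveal to the algorithm that
$$D=Q\cup P_0\cup\{e\}\quad\text{for some }e\in B.$$

Answer a test positively exactly when it contains a member of $Q\cup P_0$. A positive answer excludes no choice of $e$. A negative test has at most one vertex in each group, so it excludes at most $k^*$ choices. After fewer than $(|B|-1)/k^*$ tests, at least two choices are consistent with all the answers. By (6), $\mu/n\ge\Phi/(4r)$. Therefore
$$M(E,d)\ge\frac{|B|-1}{k^*}=\Omega_r\!\left(\frac{\mu}{k^*}\right)=\Omega_r\!\left(\Phi\cdot\frac n{k^*}\right).$$

Since $\theta\le1$, we always have $k^*=O_r(n\log d)$. This proves the general bound.

If $y=x$, then $n\le4r$ and $k^*\le n^r=O_r(1)$, so no logarithm is lost. This covers $\lambda=r-1$, where $\beta=r/2$ and hence $x\le\sqrt d$. Finally, if $y=d/x$ and $m\le d^{\beta-\varepsilon}$, then (7) gives $\theta\le d^{-\varepsilon}$. Hence $k^*=O_{r,\varepsilon}(n)$, and again no logarithm is lost. □

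For fixed $r>\lambda\ge2$ and large $d$, take $m=\lceil d^\beta\rceil$. Then $d\log_2(m/d)=O(d\log d)$, whereas $\Phi=d^\alpha$ with $\alpha>1$. So the exponent $r\lambda/(r+\lambda-1)$ in Theorem 2 cannot be lowered. Letting $r$ grow shows that $\lambda$ is the least exponent valid for all ranks. For $r\ge3$ the examples have edges of two different sizes, and we make no claim of optimality for uniform hypergraphs.

We have not closed the factor $\log d$ between Theorems 2 and 3 when $2\le\lambda\le r-2$ and $m\ge d^{\beta-o(1)}$.
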